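# EllipSEA: Optimal Communication for Linear Speedup in Federated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ clients that face a stochastically extended adversary (SEA) for $T$ steps and synchronize every $\tau$ steps. For smooth convex losses, Sahu, Jawanpuria and Sharma (2026) bound the network regret by $O(\sqrt{T(\bar\sigma^2/M+L\bar K^2)}+M\tau^2)$, assuming that projections never act. We give an algorithm that works on any convex body in $\mathbb R^d$ and has regret $O(\sqrt{T\bar\sigma^2/M+V})+\tilde O(d^{3/2}\sqrt M\,\tau)$. Here $V$ is the gradient variation at the comparator, which is at most $8LT\bar K^2$ in their setting.

In fixed dimension, the number of rounds needed for linear speedup falls from $(MT)^{3/4}$ to $\tilde O(M\sqrt T)$. A lower bound for arbitrary protocols shows that this is optimal up to the logarithm, and that the dimension must appear. For convex sample losses and unrestricted messages, we also determine the optimal dependence on $d$, up to a factor $\log T$.

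## 1 Introduction

**Online Learning with an SEA.** A stochastically extended adversary picks a data distribution at each step, and the learner sees one sample from it. For one learner and smooth convex losses, the optimal regret is governed by the gradient noise and by the step-to-step variation of the expected gradients (Sachs et al., 2022; Chen et al., 2023).

**Online Federated Learning (OFL).** In OFL, several learners receive separate streams and communicate intermittently (Mitra et al., 2021). Mini-batching gives a linear speedup for i.i.d. data (Dekel et al., 2012). When each client is charged its own adversarial losses, collaboration does not help in the worst case (Patel et al., 2023). Wan et al. (2021) prove communication lower bounds for the regret of a single designated client.

The closest work is FedSEA (Sahu et al., 2026), which charges every client the global loss and averages over clients. Its main theorem gives regret

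$$O\Big(D\sqrt{T(\bar\sigma^2/M+L\bar K^2)}\Big)+O(M\tau^2).\tag{1}$$

When $L\bar K^2\le\bar\sigma^2/M$, this is $O(\sqrt{T/M})$ for $\tau\lesssim T^{1/4}M^{-3/4}$. Projections are left there as an open problem.

**Proposed Approach.** The term $M\tau^2$ arises because the clients disagree and the global loss is curved. We confine the clients to an ellipsoid that shrinks in the directions where curvature is detected. The total cost of disagreement is then bounded by a log-determinant. Our contributions are as follows.

- **Regret Bound.** We replace $LT\bar K^2$ by the gradient variation, replace $M\tau^2$ by $\tilde O(d^{3/2}\sqrt M\,\tau)$, and handle constraints (Theorem 1).
- **Optimal Communication.** In fixed dimension, the longest period that permits linear speedup is $\tilde\Theta(\sqrt T/M)$. No dimension-free bound improves on the period allowed by (1) (Theorem 2).
- **Dependence on Dimension.** For convex sample losses, unrestricted messages and $d\le T/\tau$, the cost of intermittent communication is $\tilde\Theta(\tau\min\{\sqrt{dM},(dT/\tau)^{1/4}\})$ (Theorems 2 and 3).

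Several ingredients come from earlier work:

- Predicting with the previous gradient is due to Chiang et al. (2012) and Rakhlin and Sridharan (2013).
- Using a negative Bregman term to reach the variation at the comparator follows Yan et al. (2024).
- Newton steps with smoothed Hessian estimates and a log-determinant argument are used in bandit convex optimization (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Our ellipsoid scales with the inverse of the preconditioner instead of its inverse square root, which lets us avoid focus regions and restarts.
- Our feasibility step is modeled on shallow cuts in the ellipsoid method (Grötschel et al., 1988).

## 2 Preliminaries and Problem Setup

**Federated Learning with an SEA.** At step $t$, client $m$ plays $x_{t,m}\in\mathcal X$. The adversary picks distributions $D_{t,m}$, possibly depending on all earlier steps. The clients then observe conditionally independent samples $\xi_{t,m}\sim D_{t,m}$. Put $f_{t,m}=\mathbb E_{\xi\sim D_{t,m}}f(\cdot,\xi)$.

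For functions and vectors, dropping the index $m$ means averaging over clients. For example, $f_t=\frac1M\sum_m f_{t,m}$. Time is split into $N=T/\tau$ blocks of length $\tau\ge2$, and communication happens only between blocks.

**Performance Metric.** The expected regret against a fixed $x\in\mathcal X$ is

$$R_T(x)=\sum_{t=1}^T\mathbb E\Big[\frac1M\sum_m f_t(x_{t,m})-f_t(x)\Big].$$

Our upper bounds hold for any fixed comparator $x^*$. For an oblivious adversary, this includes the best point in hindsight.

**Spatial and Temporal Heterogeneity.** Sahu et al. use the time averages $\bar\zeta^2$ and $\bar K^2$ of

$$\zeta_t^2=\max_{x\in\mathcal X}\frac1M\sum_m\|\nabla f_{t,m}(x)-\nabla f_t(x)\|^2,\qquad K_t^2=f_t(x^*)-\min_{\mathcal X}f_t .$$

We measure temporal change by

$$V(x)=\sum_{t=2}^T\mathbb E\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.$$

Their Lemma 2 treats the minimizer of $f_t$ over $\mathcal X$ as an unconstrained minimizer. In that case $\|\nabla f_t(x^*)\|^2\le2LK_t^2$, so

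$$V(x^*)\le 8LT\bar K^2.\tag{2}$$

**Proposed Algorithm.** Fix $\eta,\Gamma>0$. Within a block, each client turns its gradients $g_{t,m}$ into directions $u_{t,m}$. Let $S_{t,m}$ be the sum of $h_{s,m}$ over the earlier steps $s$ of the block. If $t$ is the $j$-th step of the block, set

$$u_{t,m}=(5-j/\tau)S_{t,m}+6h_{t-1,m}\mathbf 1\{j>1\},\qquad h_{t,m}=\mathbf 1\{\|S_{t,m}\|<\Gamma\}\operatorname{clip}(g_{t,m}).\tag{3}$$

Here clip is projection onto the ball of radius $2\Gamma$. A client with $\|S_{t,m}\|\ge\Gamma$ is called *frozen*. We always have $\|S_{t,m}\|\le3\Gamma$ and $\|u_{t,m}\|\le27\Gamma$.

The server holds a center $z$ and a positive definite matrix $A$. Write $\gamma=54\sqrt d\,\Gamma$ and $C=\gamma A^{-1}$, and let $\mathbb B$ be the unit ball. Let $Z(A)$ be the positive part of $2I/\eta-A$, and let $\operatorname{sym}J=(J+J^\top)/2$.

For a vector $\Theta$ and a symmetric matrix $W$, the operation $\mathrm{Step}(\Theta,W)$ does the following in order.

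1. If $\|W\|_F\le1/(2\eta)$, set $A\leftarrow A+W$.
2. Replace $z$ by the projection of $z-A^{-1}\Theta$ onto $\mathcal X$ in the norm $\|\cdot\|_A$.
3. If $\|Z(A)\|_F>1/\eta$, set $A\leftarrow A+\|Z(A)\|_F\,I$.

> **Algorithm 1 (EllipSEA).** Start with $z\in\mathcal X$, $A=2I/\eta$ and $g_{0,m}=0$. In each block:
>
> 1. While $z+C\mathbb B\not\subseteq\mathcal X$, the server picks a unit vector $n$ with $\langle n,x-z\rangle\le\|Cn\|$ for all $x\in\mathcal X$. Such a vector exists by separation. It performs the *cut* $\mathrm{Step}\big(\frac{\|Cn\|}{4\eta}n,\ \frac{\operatorname{sym}(nn^\top C)}{4\eta D}\big)$.
> 2. The server broadcasts $(z,A)$.
> 3. At step $t$, client $m$ plays $x_{t,m}=z-A^{-1}u_{t,m}$. It then computes $g_{t,m}=\nabla f(y_t,\xi_{t,m})$ at $y_t=z+Cw_t$, where $w_t$ is a fresh uniform unit vector shared by all clients.
> 4. By averaging the clients' sums over the block, the server obtains $\Theta=\sum_t g_t$ and $W=\frac1D\sum_t\operatorname{sym}((g_t-g_{t-1})w_t^\top)$. It performs $\mathrm{Step}(\Theta,W)$.

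All plays and query points lie in $\mathcal X$. Each client computes one gradient per step and sends $O(d^2)$ numbers per round. The gradient is taken at $y_t$ instead of the played point, which the model permits because the client observes its sample.

We write $\mathbb E_t$ for expectation given the earlier steps and the distributions $D_{t,m}$. The vector $w_t$ is independent of these. The symbol $\lesssim$ hides universal constants.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and contains a ball of radius $\rho>0$.

**Assumption 2 (Noise).** On $\mathcal X$, $\nabla f(x,\xi_{t,m})$ is unbiased for $\nabla f_{t,m}(x)$ and has variance at most $\sigma_{t,m}^2$. Put $\sigma_t^2=\frac1M\sum_m\sigma_{t,m}^2$, $\bar\sigma^2=\frac1T\sum_t\sigma_t^2$ and $\sigma=\max_t\sigma_t$.

**Assumption 3 (Smoothness and Convexity).** Each global loss $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

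**Assumption 4 (Gradient Scale).** $\frac1M\sum_m\|\nabla f_{t,m}(x)\|^2\le G^2$ for all $t$ and all $x\in\mathcal X$. Put $\nu^2=G^2+\sigma^2/\tau$.

In the setting of (2), Assumption 4 holds with $G^2=\max_t\zeta_t^2+L^2D^2$. Note that $\nu$ involves maxima over time, whereas the drift terms of FedSEA involve averages.

### 3.2 Smooth and Convex Case

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $V\ge V(x^*)$ and $P=d^{3/2}\log(2dTD/\rho)$. With $\eta$ and $\Gamma$ as in Section 4.2, Algorithm 1 satisfies*

$$R_T(x^*)\lesssim D\sqrt{\frac{T\bar\sigma^2}{M}+V}+\tau LD^2+\tau\nu D\min\Big\{P\sqrt M,\ \sqrt P\,N^{1/4}\Big\}.$$

**Remark 1 (Parallelization).** The leading term contains no dimension factor and no logarithm. It is $O(D\bar\sigma\sqrt{T/M})$ whenever $V\lesssim T\bar\sigma^2/M$. By (2), this covers the regime $L\bar K^2\le\bar\sigma^2/M$. It also covers slow drift of large amplitude, and optima on the boundary of $\mathcal X$.

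**Remark 2 (Communication Cost).** Treat $L,D,G,\sigma,\rho$ as constants. In the regime of Remark 1, the regret is $O(\sqrt{T/M})$ for $\tau\lesssim\sqrt T/(MP)$. Hence $\tilde O(d^{3/2}M\sqrt T)$ rounds suffice.

The improved leading term is also available when $d$ is too large for Theorem 1 to be useful.

**Proposition 1.** *Suppose Assumptions 1–3 hold, the adversary is oblivious, and plays need not be projected, as in the analysis of FedSEA. Use (3) with $\Gamma=\infty$, play $z-\eta u_{t,m}$, query at $y_t=z$, and update $z\leftarrow\operatorname{Proj}_{\mathcal X}(z-\eta\Theta)$. If $\eta\le1/(61L\tau)$, then*

$$R_T(x^*)\lesssim \frac{D^2}\eta+\eta\Big(\frac{T\bar\sigma^2}M+V(x^*)\Big)+L\eta^2T\tau(\bar\sigma^2+\tau\bar\zeta^2).$$

### 3.3 Optimality

The lower bound applies to randomized protocols that see their whole local loss functions and exchange arbitrary messages between blocks.

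**Theorem 2.** *Let $M\ge2$, $k=\min\{d,N\}$ and $0<s\le\frac{\zeta}{100}\min\{\sqrt{kM/N},(k/N)^{1/4}\}$. In each setting below, every protocol has an oblivious, noiseless instance with convex local losses, and a comparator $x^\circ\in\mathcal X$, such that*

$$\zeta_t\le\zeta,\qquad V(x^\circ)\le4Ns^2,\qquad R_T(x^\circ)\ge\frac{\tau sD\sqrt N}{16}.$$

*(a) $\mathcal X$ is a box of diameter at most $D$, and plays lie in $\mathcal X$. The losses are linear and satisfy Assumption 4 with $G=\zeta$.*

*(b) $\mathcal X$ is a ball of diameter $D$, plays may lie anywhere in $\mathbb R^d$, and also $s\le\frac1{100}\min\{LD,(LD\zeta^2/\sqrt N)^{1/3}\}$. The losses are $L$-smooth, and each $f_t$ has an unconstrained minimizer in $\mathcal X$. For the best point in hindsight, $\bar K^2\le\frac{sD}{4\sqrt k}+\frac{s^2}{2L}$.*

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, the adversary is oblivious, each $f(\cdot,\xi)$ is convex, and $d\le N$. Let $V_\infty\ge\sum_{t\ge2}\sup_{\mathcal X}\|\nabla f_t-\nabla f_{t-1}\|^2$. Some protocol with unrestricted messages plays in $\mathcal X$ and satisfies*

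$$R_T(x^*)\lesssim D\sqrt{\frac{T\bar\sigma^2}M+V_\infty}+\tau\nu D\min\{\sqrt{dM},(dN)^{1/4}\}\log T.$$

**Remark 3 (The Additive Term Is Tight).** Take $d\le N$ and the largest $s$ in Theorem 2(a). The regret is $\Omega(\tau GD\min\{\sqrt{dM},(dN)^{1/4}\})$, while the leading term of the upper bounds is smaller by a factor of order $\tau$. So when $\sigma^2\lesssim\tau G^2$, the additive term of Theorem 3 is optimal up to $\log T$. If also $LD\lesssim G$ and $d$ is fixed, the same holds for Theorem 1.

**Remark 4 (The Longest Period).** Set $L=D=\zeta=1$, let the variance bound be $1$, and let $T\ge M^4$. In Theorem 2(b), take the largest $s$ that also satisfies $s\le\frac12\min\{M^{-1/2},\sqrt k/M\}$. Then $\bar K^2\le1/M$, so the instance lies in the benign regime of FedSEA. Its regret exceeds $\sqrt{T/M}$ by a factor $\Omega(s\sqrt{\tau M})$.

- For any $d$, put $\omega=\tau M/\sqrt T$. Since $s\gtrsim\min\{\sqrt{M/N},N^{-1/4},1/M\}$, the factor is $\Omega(\min\{\omega,\sqrt\omega\})$. Linear speedup therefore requires $\tau=O(\sqrt T/M)$, which matches Remark 2 up to a logarithm for fixed $d$.
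- For $d\ge N$, put $\omega=\tau M^{3/4}/T^{1/4}$. The factor is $\Omega(\min\{\omega^{2/3},\sqrt\tau,\sqrt{T/M}\})$, which diverges with $\omega$. So any guarantee allowing a period of larger order than $T^{1/4}M^{-3/4}$ must depend on $d$.

## 4 Analysis and Proofs

### 4.1 Intermediate Results

A server that updates once per block pays $\|\Theta\|^2$. The first two lemmas show that the local moves recover this amount.

**Lemma 1 (Gain from Local Moves).** *For any inner product, the averages in (3) satisfy, over one block,*

$$\sum_t\langle h_t,u_t\rangle\ge2\Big\|\sum_th_t\Big\|^2+\frac1{122\tau}\sum_t\|u_t\|^2-3{\sum_t}'\|h_t-h_{t-1}\|^2,$$

*where $\sum'$ omits the first step of the block.*

*Proof.* Number the steps $1,\dots,\tau$. Use $2\langle h_j,S_j\rangle=\|S_{j+1}\|^2-\|S_j\|^2-\|h_j\|^2$ and sum by parts:

$$\sum_j(5-j/\tau)\langle h_j,S_j\rangle\ge2\|S_{\tau+1}\|^2+\frac1{2\tau}\sum_j\|S_j\|^2-\frac52\sum_j\|h_j\|^2.$$

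Since $\tau\ge2$, we also have

$$6{\sum_j}'\langle h_j,h_{j-1}\rangle\ge3\sum_j\|h_j\|^2-3{\sum_j}'\|h_j-h_{j-1}\|^2.$$

Add these inequalities, and use $u_1=0$ and $\|u_j\|^2\le61(\|S_j\|^2+\|h_{j-1}\|^2)$. ∎

**Lemma 2 (Effect of Clipping).** *Fix, at the start of a block, an inner product with $\|\cdot\|_*^2\le\eta\|\cdot\|^2$. Let $\bar g_t=\mathbb E_tg_t$ and $\beta=\frac{\tau^4\nu^4}{\Gamma^2}\mathbf 1\{\Gamma<2\tau\nu\sqrt M\}$. Over this block,*

$$\mathbb E\Big[\|\Theta\|_*^2-\sum_t\langle\bar g_t,u_t\rangle_*\Big]\lesssim\eta\Big({\sum_t}'\mathbb E\|g_t-g_{t-1}\|^2+\sum_t\frac{\sigma_t^2}M+\beta\Big).$$

*Proof.* We use only the following property. Given the past, the current distributions and $w_t$, the vectors $g_{t,m}$ are independent, have variances at most $\sigma_{t,m}^2$, and have means of average squared norm at most $G^2$.

Let $e_t=g_t-h_t$, and let $b_t$ be its mean under this conditioning. Each $g_{t,m}-h_{t,m}$ is a 1-Lipschitz function of $g_{t,m}$. Hence the martingale differences $e_t-b_t$ have second moments at most $\sigma_t^2/M$.

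Since $u_t$ is determined by the past, $\mathbb E\langle\bar g_t,u_t\rangle_*=\mathbb E\langle h_t+b_t,u_t\rangle_*$. Apply Lemma 1 together with

$$\|\Theta\|_*^2\le2\Big\|\sum h_t\Big\|_*^2+2\Big\|\sum e_t\Big\|_*^2,\qquad|\langle b_t,u_t\rangle_*|\le\frac{\|u_t\|_*^2}{122\tau}+31\tau\|b_t\|_*^2.$$

Substituting $h_t=g_t-e_t$ in the differences gives the claim with $\tau\sum_t\mathbb E\|b_t\|^2$ in place of $\beta$.

It remains to bound $b_t$. Let $p_t$ be the fraction of frozen clients. By Cauchy–Schwarz, they contribute at most $G\sqrt{p_t}$ to $\|b_t\|$. As long as a client's unclipped partial sums have norm below $\Gamma$, it neither clips nor freezes. Markov's inequality and Doob's $L^2$ inequality therefore give

$$\mathbb Ep_t\le\frac{2\tau^2G^2+8\tau\sigma^2}{\Gamma^2}\le\frac{8\tau^2\nu^2}{\Gamma^2}.$$

Since $(\|g\|-2\Gamma)_+\le\|g\|^2/(8\Gamma)$, the other clients contribute at most $(G^2+\sigma^2)/(8\Gamma)\le\tau\nu^2/(8\Gamma)$. Thus $\tau\sum_t\mathbb E\|b_t\|^2\le17\tau^4\nu^4/\Gamma^2$.

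Now suppose $\Gamma\ge2\tau\nu\sqrt M$. Every conditional mean has norm at most $G\sqrt M\le\Gamma/(2\tau)$. A client can then freeze only if its noise martingale reaches norm $\Gamma/2$, so $\mathbb Ep_t\le4\sum_s\sigma_s^2/\Gamma^2$.

Clipping removes at most $(\|\text{noise}\|-\Gamma)_+\le\|\text{noise}\|^2/(4\Gamma)$, so it contributes at most $\sigma_t^2/(4\Gamma)$ to $\|b_t\|$. Therefore

$$\tau\sum_t\mathbb E\|b_t\|^2\le\frac{8\tau^2G^2+\tau\sigma^2/8}{\Gamma^2}\sum_t\sigma_t^2\le\frac2M\sum_t\sigma_t^2.\qquad∎$$

The next lemma controls both the comparator and the clients through one measure of curvature, $\kappa$.

**Lemma 3 (Curvature on an Ellipsoid).** *Let $F$ be convex and $L$-smooth on $\mathbb R^d$, let $C\succ0$, and let $y=z+Cw$ with $w$ uniform on the unit sphere. Put*

$$\bar g=\mathbb E\nabla F(y),\qquad J=\mathbb E[\nabla F(y)w^\top],\qquad\kappa=\operatorname{tr}(CJ).$$

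*(a) $J=HC$ for some $0\preceq H\preceq LI$. Hence $\kappa\ge0$ and $\|J\|_F^2\le L\kappa$.*

*(b) If $v=x-z$ has norm at most $D$, then*

$$F(z)-F(x)\le-\langle\bar g,v\rangle-\frac{v^\top Jv}{2D}+\frac32\kappa-\frac{\mathbb E\|\nabla F(y)-\nabla F(x)\|^2}{4L}.$$

*(c) If $\|\theta\|\le1/(2\sqrt d)$, then $F(z+C\theta)\le F(z)+\langle\bar g,C\theta\rangle+3\kappa$.*

*Proof.* (a) The divergence theorem for Lipschitz fields gives $J=HC$, where $H$ is $1/d$ times the average of $\nabla^2F$ over $z+C\mathbb B$. Then $\kappa=\operatorname{tr}(CHC)$ and $\|J\|_F^2=\operatorname{tr}(CH^2C)\le L\kappa$.

(b) Let $k(w)=\langle\nabla F(y)-\nabla F(z),y-z\rangle\ge0$, so that $\mathbb Ek=\kappa$. Smoothness and convexity give

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2.$$

Adding $F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle$, we get, for every $x\in\mathbb R^d$,

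$$F(x)-F(z)\ge\langle\nabla F(y),x-z\rangle-k(w)+\frac1{2L}\|\nabla F(y)-\nabla F(x)\|^2.\tag{4}$$

Multiply by $1+\langle w,v\rangle/(2D)$, which lies in $[\frac12,\frac32]$ and has mean $1$. Taking expectations proves (b).

(c) Averaging (4) shows that the convex function $\phi(x)=F(x)-F(z)-\langle\bar g,x-z\rangle+\kappa$ is nonnegative. Since $F(y)-F(z)\le\langle\nabla F(y),y-z\rangle$, we have $\mathbb E\phi(y)\le2\kappa$.

A coordinate of $w$ has second moment $1/d$ and fourth moment at most $3/d^2$. By Hölder's inequality, its mean absolute value $m_d$ is at least $1/\sqrt{3d}$. So the weight

$$q(w)=1+\frac{\|\theta\|}{m_d}\operatorname{sign}\langle\theta,w\rangle$$

lies in $[0,2]$, has mean $1$, and satisfies $\mathbb E[qw]=\theta$. Jensen's inequality gives $\phi(z+C\theta)\le\mathbb E[q\,\phi(y)]\le4\kappa$, which is (c). ∎

Put $c=6\gamma D$. For $x\in\mathcal X$, define the potential

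$$\Psi_x=\tfrac12\|x-z\|_A^2-c\log\det(\eta A)+\eta D^2\|Z(A)\|_F^2.$$

Suppose the $2d$ points $x_0\pm\delta e_i$ lie in $\mathcal X$, where $e_i$ are the coordinate vectors. The average $\bar\Psi$ of $\Psi_x$ over these points satisfies

$$\bar\Psi\ge\frac{\delta^2}{2d}\operatorname{tr}A-c\log\det(\eta A)\ge-cd\log\frac{2d\eta c}{\delta^2}.\tag{5}$$

The second inequality follows by minimizing over each eigenvalue of $A$.

**Lemma 4 (Progress per Server Step).** *Suppose $\eta c\sqrt d\le D^2$. Step preserves the conditions $z\in\mathcal X$ and $\|Z(A)\|_F\le1/\eta$, the second of which implies $A\succeq I/\eta$. Started from such a state $(z,A)$, it changes $\Psi_x$ by at most*

$$\langle\Theta,v\rangle+\|\Theta\|_{A^{-1}}^2+\ell(W)+7\eta D^2\|W\|_F^2,$$

*where $v=x-z$ and $\ell(W)=\frac12v^\top Wv-c\operatorname{tr}(A^{-1}W)-2\eta D^2\operatorname{tr}(Z(A)W)$.*

*Proof.* First let $\|W\|_F\le1/(2\eta)$, so that $A+W\succeq A/2$. We bound the change in each of the three terms of $\Psi_x$ during operations 1 and 2.

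- Projection does not increase the distance to $x$. So the first term changes by at most $\frac12v^\top Wv+\langle\Theta,v\rangle+\|\Theta\|^2_{A^{-1}}$.
- For $a\ge-\frac12$ we have $\log(1+a)\ge a-a^2$. So the second term changes by at most $-c\operatorname{tr}(A^{-1}W)+c\eta^2\|W\|_F^2$, and $c\eta^2\le\eta D^2$.
- $\|Z(A)\|_F$ is the distance from $A$ to the set $\{A'\succeq2I/\eta\}$, which contains $A+Z(A)$. So $\|Z(A+W)\|_F^2\le\|Z(A)-W\|_F^2$.

Adding these proves the bound with $2$ in place of $7$.

If $\|W\|_F>1/(2\eta)$, Step acts as though $W=0$. The bound still holds, because

$$|\ell(W)|\le(\tfrac12+1+2)D^2\|W\|_F\le7\eta D^2\|W\|_F^2.$$

Finally, suppose operation 3 acts, with $a=\|Z(A)\|_F>1/\eta$. It makes $Z$ zero and changes $\Psi_x$ by at most $aD^2/2-\eta D^2a^2\le0$. ∎

Because $Z(A)$ and $C$ commute, $CZ(A)\succeq0$. Consequently,

$$\ell\Big(\frac{\operatorname{sym}(HC)}D\Big)\le\frac{v^\top HCv}{2D}-6\operatorname{tr}(CHC)\quad\text{for every }H\succeq0.\tag{6}$$

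**Lemma 5 (Feasibility).** *If $\eta c\sqrt d\le D^2$, every cut decreases $\Psi_x$ for all $x\in\mathcal X$, and each loop of cuts terminates.*

*Proof.* Put $s=\|Cn\|$ and $\epsilon=s/(4\eta)$. Then $\|\Theta\|=\epsilon$ and $\|W\|_F\le\epsilon/D$. Apply Lemma 4 and (6) with $H=nn^\top/(4\eta)$. Since $\langle n,v\rangle\le s$, the change in $\Psi_x$ is at most

$$\epsilon\langle n,v\rangle\Big(1+\frac{\langle Cn,v\rangle}{2sD}\Big)-6\epsilon s+8\eta\epsilon^2\le\Big(\frac32-6+2\Big)\epsilon s\le-\frac{s^2}{2\eta}.$$

By the first inequality in (5), with $\delta=\rho$, the matrix $A$ stays bounded during the loop. So $s$ stays bounded away from zero. Since $\bar\Psi$ is bounded below, the loop ends. ∎

### 4.2 Proof of Theorem 1 (Smooth Convex Case)

Let $U=G^2+T\bar\sigma^2/M+V+N\beta$. For a small universal constant $c_0$, choose

$$\eta=\min\Big\{\frac{c_0}{\tau L},\ \frac{D^2}{c\sqrt d},\ \frac D{\sqrt U}\Big\}.$$

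Fix $x\in\mathcal X$. Put $q_t=\mathbb E_t\|\nabla f_t(y_t)-\nabla f_t(x)\|^2$ and $Q=\sum_t\mathbb Eq_t$.

**Regret in one step.** Apply Lemma 3 to $f_t$, and write $J_t,\kappa_t$ for the resulting quantities. Part (c) applies to every client, with $\theta=-u_{t,m}/\gamma$. Averaging it over clients and adding part (b) gives

$$\frac1M\sum_mf_t(x_{t,m})-f_t(x)\le-\langle\bar g_t,u_t\rangle_{A^{-1}}-\langle\bar g_t,v\rangle-\frac{v^\top J_tv}{2D}+\frac92\kappa_t-\frac{q_t}{4L}.\tag{7}$$

**Potential over one block.** Since $w_t$ has mean zero given the past, $\mathbb E_t[(g_t-g_{t-1})w_t^\top]=J_t$. By (6),

$$\mathbb E\ell(W)\le\sum_t\mathbb E\Big[\frac{v^\top J_tv}{2D}-6\kappa_t\Big].$$

Split $W$ into its conditional means and a martingale. Lemma 3(a) then gives

$$D^2\,\mathbb E\|W\|_F^2\le2\tau L\sum_t\mathbb E\kappa_t+2\sum_t\mathbb E\|g_t-g_{t-1}\|^2.$$

Sum (7) over the block, add Lemma 4, and take expectations. All terms containing $v$ cancel. The coefficient of $\mathbb E\kappa_t$ is $\frac92-6+14\eta\tau L\le0$. The expression $\|\Theta\|^2_{A^{-1}}-\sum_t\langle\bar g_t,u_t\rangle_{A^{-1}}$ is bounded by Lemma 2.

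**Summing over blocks.** Write $g_t-g_{t-1}$ as a sum of five terms: two noise terms, two terms of the form $\pm(\nabla f_s(y_s)-\nabla f_s(x))$, and $\nabla f_t(x)-\nabla f_{t-1}(x)$. This gives

$$\sum_{t=2}^T\mathbb E\|g_t-g_{t-1}\|^2\le10\,\frac{T\bar\sigma^2}M+10Q+5V(x).\tag{8}$$

Also $\mathbb E\|g_1\|^2\le G^2+\sigma_1^2/M$. For small $c_0$, the term $-Q/(4L)$ from (7) absorbs the resulting $O(\eta Q)$. Initially $\Psi_x\le D^2/\eta$, and cuts only decrease the potential. Hence

$$R_T(x)+\mathbb E\Psi_x^{\rm final}\le\frac{D^2}\eta+O\Big(\eta\Big[G^2+\frac{T\bar\sigma^2}M+V(x)+N\beta\Big]\Big).\tag{9}$$

**Removing the final potential.** Let $x_c$ be the center of the ball in Assumption 1. Average (9) over the $2d$ points

$$x=\Big(1-\frac1T\Big)x^*+\frac1T(x_c\pm\rho e_i).$$

Each lies within $D/T$ of $x^*$. So $R_T(x^*)\le R_T(x)+GD$ and $V(x)\le2V+8L^2D^2$.

By (5) with $\delta=\rho/T$ and $\eta c\le D^2$, the averaged final potential is at least $-2cd\log(2dTD/\rho)=-648P\Gamma D$. Substituting $\eta$ yields

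$$R_T(x^*)\lesssim D\sqrt{\frac{T\bar\sigma^2}M+V}+\tau LD^2+GD+P\Gamma D+D\sqrt{N\beta}.$$

With $\Gamma=2\tau\nu\sqrt M$ we have $\beta=0$, which gives the first entry of the minimum. With $\Gamma=\tau\nu N^{1/4}/\sqrt P$, each of the last two terms is at most $\tau\nu D\sqrt P\,N^{1/4}$. We use the better choice. Both absorb $GD$. ∎

**Proof of Proposition 1.** Smoothness gives

$$\frac1M\sum_mf_t(x_{t,m})\le f_t(z)-\eta\langle\nabla f_t(z),u_t\rangle+\frac{L\eta^2}2\Big(\|u_t\|^2+\frac1M\sum_m\|u_{t,m}-u_t\|^2\Big).$$

With $x=x^*$ in the definition of $q_t$, we also have $f_t(z)-f_t(x^*)\le\langle\nabla f_t(z),z-x^*\rangle-q_t/(2L)$. The server update changes $\|z-x^*\|^2/(2\eta)$ by at most $\langle\Theta,x^*-z\rangle+\frac\eta2\|\Theta\|^2$.

Sum these inequalities and take expectations. Lemma 1, with $h_t=g_t$, cancels the terms $\|\Theta\|^2$ and $\|u_t\|^2$ at a cost of $3\eta$ times (8). The resulting $30\eta Q$ is absorbed by $-Q/(2L)$.

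Finally, $u_{t,m}-u_t$ combines at most $\tau$ vectors $g_{s,m}-g_s$ with deterministic coefficients at most $11$. Separating their means from the martingale noise gives

$$\sum_t\frac1M\sum_m\mathbb E\|u_{t,m}-u_t\|^2\lesssim T(\tau^2\bar\zeta^2+\tau\bar\sigma^2).\qquad∎$$

### 4.3 Proof of Theorem 2 (Lower Bound)

**Construction.** Put

$$a=\frac D{4\sqrt k},\qquad l=\Big\lceil\frac{Ms^2}{\zeta^2}\Big\rceil,\qquad p=\frac{2l}M,\qquad n=\frac{\zeta\sqrt p}{\sqrt2\,s}.$$

Then $p\le1$, $n\ge1$ and $\sqrt p\le\sqrt2\,(M^{-1/2}+s/\zeta)$.

In (a), the box has half-width $a$ in the first $k$ coordinates and $D/(4\sqrt d)$ in the others, and we set $\psi=0$. In (b), the ball is centered at the origin, and $\psi(y)=\frac L2(|y|-a)_+^2$.

Assign the first $k$ coordinates cyclically to the blocks. For each block, independently draw a uniform sign $\varepsilon$ and a variable $Y$ with density $\varphi(y)=\frac1n\cos^2\frac{\pi y}{2n}$ on $[-n,n]$. Throughout a block with coordinate $i$, client $m$ has loss $\theta_mx_i+\psi(x_i)$, where:

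- $l$ fixed clients have $\theta_m=\frac sp(\varepsilon+Y)$;
- $l$ other fixed clients have $\theta_m=\frac sp(\varepsilon-Y)$;
- the remaining clients have $\theta_m=0$.

The global loss is $s\varepsilon x_i+\psi(x_i)$. Moreover $\frac1M\sum_m\theta_m^2=s^2(1+Y^2)/p\le\zeta^2$, which gives the claims about $\zeta_t$ and $G$.

In (b), the global loss has minimum $-sa-s^2/(2L)$, attained at a point of norm $a+s/L<D/2$. The best point in hindsight has total loss at most that of the origin, which is $0$. This gives the bound on $\bar K^2$.

**The comparator.** For $i\le k$, let $x_i^\circ$ be $-a$ times the sign of the sum of the signs assigned to coordinate $i$. Set the other coordinates to zero. Then $\|\nabla f_t(x^\circ)\|=s$, so $V(x^\circ)\le4Ns^2$.

Each of the $k$ coordinates receives at least $N/(2k)$ blocks. By Khintchine's inequality, the expected total loss of $x^\circ$ is at most

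$$-\tau sak\sqrt{N/(4k)}=-\tau sD\sqrt N/8.$$

**The clients.** During a block, a client's only information about $\varepsilon$ is $\theta_m$. Let $\mu=\mathbb E[\varepsilon\mid\theta_m]$. In the third group, $\mu=0$. For the first two groups, write $\varphi_\pm=\varphi(\cdot\mp1)$. Then

$$\mathbb E\mu^2=\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\int\big((\sqrt\varphi)'\big)^2=\frac{\pi^2}{n^2}.$$

Any permitted play has conditional expected loss at least $-sa|\mu|-s^2\mu^2/(2L)$. The last term is absent in (a). So the expected loss per step, averaged over clients, is at least

$$-p\Big(\frac{\pi sa}n+\frac{\pi^2s^2}{2Ln^2}\Big)\ge-s\Big(\frac{2\pi as}{\zeta\sqrt M}+\frac{2\pi as^2}{\zeta^2}+\frac{\pi^2s^3}{L\zeta^2}\Big).$$

The conditions on $s$ make each term in the last bracket at most $D/(48\sqrt N)$. The expected total loss is therefore at least $-\tau sD\sqrt N/16$.

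Subtracting the comparator's loss shows that the regret, averaged over instances, is at least $\tau sD\sqrt N/16$. Some fixed instance does at least as well for the adversary. ∎

### 4.4 Proof of Theorem 3 (Unrestricted Messages)

The server runs continuous exponential weights. The clients reweight its distribution linearly, as in the Prod update of Cesa-Bianchi et al. (2007). We write $p(\phi)=\int\phi\,dp$.

**The protocol.** Let $c_1\ge1$ be the universal constant obtained below. For $\eta>0$ and $\Gamma_0\ge2\tau\nu$, set

$$\lambda=\frac1{(54c_1)^2\eta\Gamma_0^2},\qquad\alpha=\frac\eta\lambda,\qquad\Gamma=\sqrt\alpha\,\Gamma_0=\frac1{54c_1\lambda}.$$

Fix $x_0\in\mathcal X$. At the start of each block, the server broadcasts the distribution on $\mathcal X$ with density

$$p(x)\propto\exp\Big(-\frac{\|x-x_0\|^2}{2\alpha}-\frac\lambda M\sum_{\text{past }t}\sum_mf(x,\xi_{t,m})\Big).$$

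The negative exponent is $1/\alpha$-strongly convex. Such distributions satisfy three standard inequalities (see Bobkov and Ledoux, 2000):

- (i) $\operatorname{Var}_p\phi\le\alpha\,p(\|\nabla\phi\|^2)$.
- (ii) $p\{\phi>p(\phi)+r\}\le e^{-r^2/(2\alpha)}$ for 1-Lipschitz $\phi$ and $r\ge0$.
- (iii) $\mathcal W_2^2(p,q)\le2\alpha\,\mathrm{KL}(q\|p)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.

For each $x$ separately, client $m$ applies (3) to the scalars $g_{t,m}(x)=f(x,\xi_{t,m})-p(f(\cdot,\xi_{t,m}))$. It plays the mean of

$$\big(1-c_1\lambda[u_{t,m}-p(u_{t,m})]\big)\,p.$$

This is a probability distribution because $|u_{t,m}|\le27\Gamma$. With $\bar g_t=f_t-p(f_t)$, Jensen's inequality gives

$$\frac1M\sum_mf_t(x_{t,m})\le p(f_t)-c_1\lambda\,p(\bar g_tu_t).\tag{10}$$

**The server update.** Condition on the start of a block. The function $\Theta=\sum_tg_t$ is convex, and $p(\Theta)=0$. Put $\Delta=\lambda^{-1}\log p(e^{-\lambda\Theta})$. For any fixed $q$, the update changes $\mathrm{KL}(q\|p)/\lambda$ by exactly $q(\Theta)+\Delta$. We claim that

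$$\Delta\le c_1\lambda\,p(\Theta^2)+2\eta\,p(\|\nabla\Theta-\mathbb E\nabla\Theta\|^2).\tag{11}$$

Let $s^2=p(\Theta^2)$. The case $s=0$ is trivial.

If $0<\lambda s\le1/8$, we use a lower-tail argument like that of Paouris and Valettas (2019). By Prékopa's theorem, $r\mapsto p\{\Theta\le r\}$ is log-concave. By Chebyshev's inequality, it is at least $3/4$ at $2s$ and at most $1/4$ at $-2s$. Hence

$$p\{\Theta\le-(2+4j)s\}\le3^{-j}\quad\text{for }j\ge0.$$

Now use $e^{-y}\le1-y+\frac{y^2}2\max\{1,e^{-y}\}$ and $e^{4\lambda s}\le\sqrt e<3$. Summing over the tail gives $p(e^{-\lambda\Theta})\le1+c_1\lambda^2s^2$ for a universal $c_1\ge1$. This proves (11) in this case.

If $\lambda s>1/8$, then (i) gives $p(\|\nabla\Theta\|^2)\ge1/(64\lambda\eta)\ge4\tau^2G^2$. Since $\|\mathbb E\nabla\Theta\|\le\tau G$, it follows that

$$p(\|\nabla\Theta\|^2)\le4p(\|\nabla\Theta-\mathbb E\nabla\Theta\|^2).$$

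Convexity gives $p(\Theta)-q(\Theta)\le p(\|\nabla\Theta\|^2)^{1/2}\,\mathcal W_2(p,q)$. The Gibbs variational formula and (iii) then give

$$\Delta=\sup_q\Big\{p(\Theta)-q(\Theta)-\frac{\mathrm{KL}(q\|p)}\lambda\Big\}\le\frac\eta2\,p(\|\nabla\Theta\|^2).$$

This completes the proof of (11). Its last term has expectation at most $2\eta\sum_t\sigma_t^2/M$.

**Applying Lemma 2 pointwise.** Define

$$G_t(x)^2=\frac1M\sum_m(\mathbb Eg_{t,m}(x))^2,\qquad\sigma_t(x)^2=\frac1M\sum_m\operatorname{Var}g_{t,m}(x).$$

Let $\nu(x)^2=\max_tG_t(x)^2+\max_t\sigma_t(x)^2/\tau$, with maxima over the block. These quantities are fixed at the start of the block because the adversary is oblivious.

Lemma 2 therefore applies at each $x$, with the ordinary product on $\mathbb R$ and with these parameters. Let $\beta(x)$ be the corresponding value of $\beta$. Integrating over $p$ and using (i),

$$\mathbb E\,p\Big(\Theta^2-\sum_t\bar g_tu_t\Big)\lesssim\alpha{\sum_t}'\sup_{\mathcal X}\|\nabla f_t-\nabla f_{t-1}\|^2+\alpha\sum_t\frac{\sigma_t^2}M+p(\beta).\tag{12}$$

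By Minkowski's inequality, $G_t(\cdot)$ is $G$-Lipschitz and $\sigma_t(\cdot)$ is $\sigma$-Lipschitz. By (i), their means are at most $\sqrt\alpha\,G$ and $\sqrt\alpha\,\sigma$. Then (ii) and a union bound give

$$p\{\nu(x)>\sqrt\alpha\,\nu(1+r)\}\le2\tau e^{-r^2/2}.$$

Integrating this tail gives $p(\beta)\lesssim\alpha B/N$ in two cases:

- for any $\Gamma_0$, with $B=N\tau^4\nu^4\log^2T/\Gamma_0^2$;
- for $\Gamma_0=c_2\tau\nu\sqrt{M\log T}$ and a large universal $c_2$, with $B=\tau^2\nu^2$, because $\beta(x)$ then vanishes unless $\nu(x)>\frac{c_2}2\nu\sqrt{\alpha\log T}$.

**Summing over blocks.** Let $q$ be uniform on $(1-\frac1T)x^*+\frac1T\mathcal X$. Initially $\mathrm{KL}(q\|p)\le d\log T+D^2/(2\alpha)$. Also $\sum_t(q(f_t)-f_t(x^*))\le GD$. Telescoping the divergence and using (10)–(12),

$$R_T(x^*)\lesssim GD+\frac{D^2}\eta+\eta\Big(\frac{T\bar\sigma^2}M+V_\infty+d\,\Gamma_0^2\log T+B\Big).$$

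Optimize over $\eta$. The choice $\Gamma_0=c_2\tau\nu\sqrt{M\log T}$ gives the first entry of the minimum, and $\Gamma_0=2\tau\nu(N/d)^{1/4}$ gives the second. ∎

## 5 Conclusion

In fixed dimension, the cost of synchronizing every $\tau$ steps is $\tilde O(\sqrt M\,\tau)$, even under constraints. For $T\ge M^4$, linear speedup takes $\tilde\Theta(M\sqrt T)$ rounds in the worst case.

Several questions remain open. Algorithm 1 pays $d^{3/2}$, whereas $\sqrt d$ is optimal with convex samples and unrestricted messages. Its tuning uses the problem parameters, and we prove only that the cuts terminate, with no bound on the server's running time. We have not treated the strongly convex case.
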